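\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sas}{\mathcal{S}\alpha\mathcal{S}}
\DeclareMathOperator{\Var}{Var}

\title{Exact Retargeting of SGD with Momentum\\ under Unknown Heavy-Tailed Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed gradient noise can move the modes of the stationary distribution of stochastic gradient descent with momentum (SGDm) away from the minima of the loss. \c{S}im\c{s}ekli, Zhu, Teh and G\"urb\"uzbalaban showed that a corrected dynamics preserves the Boltzmann-Gibbs measure, provided that time is continuous and the noise is $\alpha$-stable with known, state-independent parameters. We remove these provisos. We construct a momentum recursion that preserves the same measure exactly with non-vanishing step-sizes, under every symmetric gradient noise. The noise may be anisotropic and state-dependent, and need not have any finite moment. Only a bound on one quantile of the stochastic gradient norm has to be known. The key ingredient is a gradient clipping rule with no bias, whose expected cost is independent of the dimension. We prove convergence from every starting point, and a dimension-free exponential rate when the quantile bound is uniform and the target satisfies a Poincar\'e inequality. Neither symmetry nor the quantile bound can be dropped. We also extend the continuous-time theorem to general position-dependent L\'evy noise, including a variable tail-index.
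\end{abstract}

\section{Introduction}

Suppose that we wish to minimize a non-convex loss $f:\R^d\to\R$, and that a query at $x$ returns a noisy version $Y_x$ of $\nabla f(x)$. With step-size $\eta$ and friction $\gamma$, SGDm is the recursion
\begin{equation}\label{eq:sgdm}
v^{k+1}=(1-\gamma\eta)v^k-\eta Y_{x^k},\qquad x^{k+1}=x^k+\eta v^{k+1}.
\end{equation}
For Gaussian noise, the usual model of \eqref{eq:sgdm} is the underdamped Langevin dynamics. Its stationary position density is proportional to $e^{-\beta f}$, so its modes are the minima of $f$. For heavy-tailed noise this property can fail.

To restore it, \citet{SZTG} introduced the fractional underdamped Langevin dynamics (FULD)
\begin{equation}\label{eq:fuld}
\rmd v_t=-\bigl(c(v_{t-})+\nabla f(x_t)\bigr)\rmd t+(\gamma/\beta)^{1/\alpha}\rmd \mathrm L^\alpha_t,\qquad \rmd x_t=\nabla g(v_t)\,\rmd t .
\end{equation}
Here $g$ is a kinetic energy and $\mathrm L^\alpha$ has independent symmetric $\alpha$-stable coordinates. Let $\phi\propto e^{-\beta f}$ and $\psi\propto e^{-\beta g}$ be probability densities, and let $\mathcal D^a$ be the Fourier multiplier $|\omega|^a$. Their main result, Theorem~1, states that the friction
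\begin{equation}\label{eq:riesz}
c_i=\gamma\,\mathcal D_{v_i}^{\alpha-2}(\psi\,\partial_{v_i}g)/\psi
\end{equation}
makes the Boltzmann-Gibbs measure $\pi=\phi\otimes\psi$ invariant.\footnote{The statement in \citep{SZTG} sets $\psi=e^{-g}$. The proof uses $e^{-\beta g}$, which is the correct reading when $\beta\ne1$.}

This theorem has two restrictions. First, the noise must be exactly stable, with one known tail-index and one known scale for all states and coordinates. State-dependent noise and state-dependent tail-indices are left in \citep{SZTG} as open directions. Second, the theorem concerns continuous time. The guarantee given there for the Euler scheme requires step-sizes tending to zero, exact gradients with injected noise, and a Lyapunov condition.

\medskip\noindent\textbf{Contributions:}
Our main result, Theorem~\ref{thm:main}, lifts both restrictions together. It gives a recursion of the type \eqref{eq:sgdm} that targets $\pi$ exactly with non-vanishing step-sizes, and that is the same for all symmetric noise laws obeying a given quantile bound. It uses no values of $f$ and no accept-reject step.

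The proof rests on Theorem~\ref{thm:clip}, which turns samples of an arbitrary symmetric distribution into a \emph{bounded and exactly unbiased} estimate of its center, at constant expected cost. For the $\alpha$-stable kinetic energy our recursion is a discretization of FULD, and Theorem~\ref{thm:rate} gives its convergence rate. Theorem~\ref{thm:cont} treats state-dependent noise in continuous time and contains \eqref{eq:riesz} as a special case. Proposition~\ref{prop:nec} shows that exactness is impossible if either of our two assumptions on the noise is removed.

\section{Technical Background \& Related Work}

A random vector $Y$ is \emph{symmetric about} $\mu$ if $Y-\mu$ and $\mu-Y$ have the same law. It need not have a mean. The basic example is the law $\sas(\sigma)$, with characteristic function $e^{-|\sigma\omega|^\alpha}$. Let $e^{-g_\alpha}$ be the density of $\sas(\alpha^{-1/\alpha})$. The $\alpha$-stable kinetic energy of \citep{SZTG} is $G_\alpha(v)=\sum_i g_\alpha(v_i)$. For $0<\alpha<2$, the function $g_\alpha$ is smooth, even, and analytic on $(0,\infty)$, with $g_\alpha''(0)>0$, and both $g_\alpha'$ and $g_\alpha''$ are bounded; see \citep{Zol} and \citep[Proposition~1]{SZTG}.

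A \emph{Bernoulli factory} \citep{KO,NP} uses flips of a coin with unknown success probability $p$ to produce a coin whose success probability is a given function of $p$. We use the following theorem of \citet{Huber}. For $C>1$ and $\epsilon\in(0,1)$, there is a procedure which, whenever $Cp\le1-\epsilon$, outputs a Bernoulli$(Cp)$ variable after at most $9.5\,C/\epsilon$ flips in expectation.

Drift corrections for stable noise go back to \citep{FLMC,YZ}. Other L\'evy noises are treated in \citep{Oec,BL}, and \citet{HLZ} write the jump part of a Fokker-Planck equation as a drift, the L\'evy score. \citet{BW} prove $L^2$-exponential ergodicity for a rotationally invariant version of FULD. These constructions are in continuous time and use the law of the noise.

Piecewise deterministic samplers have no discretization bias. The Zig-Zag process remains exact with unbiased stochastic gradients that obey a known almost sure bound \citep{BFR}. \citet{MRZ} construct exact velocity-jump processes that approximate the Langevin dynamics. AMAGOLD \citep{ZCD} corrects a stochastic gradient method by a Metropolis step, which needs values of $f$.

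For unbounded noise, the strongest sampling guarantees we know are those of \citet{CCDR}. They reach total variation error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ queries under sub-exponential noise, and show that $\Omega(1/\varepsilon)$ queries are needed if one assumes only bounded variance. Their samplers are not exact, and their lower bound allows asymmetric noise.

Symmetry is known to help with heavy tails. Medians and medoids of stochastic gradients are used for optimization in \citep{PGKG,VJ}, and \citet{Kam} obtain unbiased estimates by clipping around a random center. Those estimates have no deterministic bound, and clipping them to a fixed ball brings back a bias. To our knowledge, neither a bounded unbiased estimate nor an exact sampler was known for general symmetric noise.

\section{Exact Retargeting}

Throughout, $\beta>0$ is arbitrary, $f$ and $g$ are $C^1$, the functions $e^{-\beta f}$ and $e^{-\beta g}$ are integrable, and $\int\|\nabla g\|\psi<\infty$. Proofs are collected in the supplementary document.

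\begin{assumption}\label{as:noise}
Each query at $x$ returns a fresh copy of a random vector $Y_x$, whose law is measurable in $x$ and symmetric about $\nabla f(x)$. A continuous function $M>0$ is known such that $\Pb(\|Y_x\|\le M(x))\ge3/4$ for all $x$.
\end{assumption}

Fix $\kappa\in(0,1]$ and put $B(x)=10M(x)/\kappa$. Theorem~\ref{thm:clip} below computes, from queries at $x$, a \emph{clipped gradient} $T$ with
\begin{equation}\label{eq:T}
\E T=\nabla f(x),\qquad \|T\|\le B(x).
\end{equation}

\begin{assumption}\label{as:step}
The step-size $\eta(x,v)>0$ is continuous and bounded, $\int\eta^{-1}\rmd\pi<\infty$, and
\[
\beta\,\eta(x,v)\,B(x)\,\|\nabla g(v)\|\le 1/2\qquad\text{for all }x,v.
\]
The friction step $R_x(v,\rmd w)$ is a Markov kernel, measurable in $(x,v)$, that preserves the measure $\psi(v)\eta(x,v)^{-1}\rmd v$.
\end{assumption}

The identity is an admissible friction step. An admissible step-size exists whenever $\int M\phi<\infty$, for instance $\eta^{-1}=(1+2\beta B(x))(1+\|\nabla g(v)\|)$. If $M$ and $\nabla g$ are bounded, $\eta$ can be constant.

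Given $(x^k,v^k)$, draw $w\sim R_{x^k}(v^k,\cdot)$ and, independently, a clipped gradient $T$ at $x^k$. Then set
\begin{equation}\label{eq:scheme}
v^{k+1}=w-sT,\qquad x^{k+1}=x^k+\tau\,\nabla g(v^{k+1}),
\end{equation}
where the number $s>0$ and the random time $\tau$ are determined by
\begin{equation}\label{eq:s}
\int_0^s\frac{\psi(w-tT)}{\eta(x^k,w-tT)}\,\rmd t=\psi(w-sT),\qquad
\Pb(\tau>t)=\exp\Bigl(-\int_0^t\frac{\rmd r}{\eta(x^k+r\nabla g(v^{k+1}),v^{k+1})}\Bigr).
\end{equation}
The first equation is scalar, and we will see that it has exactly one solution. Neither $s$ nor $\tau$ requires a query. For constant $\eta$, the time $\tau$ is exponential with mean $\eta$.

The \emph{interpolated process} traverses the segment from $x^k$ to $x^{k+1}$ in time $\tau$. It is the Markov process in which $\dot x_t=\nabla g(v_t)$ and the velocity is updated at rate $1/\eta(x_t,v_t)$.

\begin{theorem}\label{thm:main}
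Let Assumptions~\ref{as:noise} and~\ref{as:step} hold.
\begin{enumerate}
\item[(i)] The Boltzmann-Gibbs measure $\pi\propto e^{-\beta(f+g)}$ is invariant for the interpolated process. The probability measure $\tilde\pi\propto\eta^{-1}\pi$ is invariant for the recursion \eqref{eq:scheme}. In particular, for constant $\eta$ the recursion preserves $\pi$ itself.
\item[(ii)] Suppose also that each $R_x(v,\cdot)$ has a positive density, that $g$ is $C^2$, and that $\nabla^2g$ is invertible almost everywhere and at some critical point of $g$. Then $\tilde\pi$ is the only invariant probability measure of the recursion. From every initial state, the law of $(x^k,v^k)$ converges to $\tilde\pi$ in total variation, and for every $h\in L^1(\pi)$,
\begin{equation}\label{eq:avg}
\frac{\sum_{k=1}^K\eta(x^k,v^k)\,h(x^k,v^k)}{\sum_{k=1}^K\eta(x^k,v^k)}\longrightarrow\pi(h)\qquad\text{almost surely.}
\end{equation}
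\end{enumerate}
\end{theorem}

The Gaussian kinetic energy and every $G_\alpha$ satisfy the condition on $g$ in (ii). Thus \eqref{eq:avg} gives the conclusion of \citep[Corollary~1]{SZTG} without vanishing step-sizes, a Lyapunov function, or Lipschitz continuity of $\nabla f$. The temperature is chosen by the user and does not depend on the scale of the noise.

\subsection{Clipping without bias}

Ordinary clipping is biased even for symmetric noise, because the clipping ball is not centered at the true gradient. The next result removes the bias by an occasional correction.

\begin{theorem}\label{thm:clip}
For every $M>0$ and $\kappa\in(0,1]$ there is a randomized procedure with the following property. Given independent copies of any $Y\in\R^d$ that is symmetric about some $\mu$ and satisfies $\Pb(\|Y\|\le M)\ge3/4$, it returns a vector $T$ with
\[
\E T=\mu,\qquad \|T\|\le 10M/\kappa\quad\text{almost surely},
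\]
using at most $1+17000\,\kappa$ copies in expectation. With probability $1-\kappa$ it uses one copy and returns $Y\min\{1,M/\|Y\|\}$.
\end{theorem}

The expected cost can therefore be made arbitrarily close to one query per iteration, at the price of a smaller step-size.

The idea is that, after rescaling, $\mu$ is a fixed point of
\[
\theta\mapsto\theta+\E\frac{Y-\theta}{1+\|Y-\theta\|^2}.
\]
We expand this map in a series of multi-affine terms and evaluate its fixed point on a subcritical branching tree. Outliers would make these terms too large. We therefore sample them more often than they occur, using a Bernoulli factory, and reduce their weight accordingly.

\subsection{Alpha-stable kinetic energy and convergence rate}

Let $\beta=1$ (other values are obtained by rescaling $f$), let $g=G_\alpha$ with $0<\alpha<2$, and let $M$ and $\eta$ be constant. The index $\alpha$ is now a design parameter and need not match the noise. For $0<\gamma\le1/\eta$, use the friction step
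\begin{equation}\label{eq:ou}
w=\rho v+(1-\rho^\alpha)^{1/\alpha}\zeta,\qquad \rho=1-\gamma\eta,\qquad \zeta\sim\psi,
\end{equation}
which preserves $\psi$ by stability. As $\eta\to0$, the noise in \eqref{eq:ou} has scale asymptotic to $(\gamma\eta)^{1/\alpha}$, while $s/\eta\to1$ and $\E\tau=\eta$. So \eqref{eq:scheme} is a modification of the Euler scheme of FULD, and by Theorem~\ref{thm:main} it has no stationary bias.

\begin{theorem}\label{thm:rate}
In this setting, let Assumptions~\ref{as:noise} and~\ref{as:step} hold, and suppose that $m\Var_\phi(h)\le\int\|\nabla h\|^2\phi$ for some $m>0$ and all $h\in H^1(\phi)$. Then the semigroup of the interpolated process satisfies
\[
\|P_tu-\pi(u)\|_{L^2(\pi)}\le\sqrt3\,\exp\Bigl(-\frac{c_\alpha m\gamma}{(\gamma+B)^2}\,t\Bigr)\|u-\pi(u)\|_{L^2(\pi)},
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

A constant $M$ forces $f$ to be Lipschitz, but no convexity or second derivative is needed.

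\begin{corollary}\label{cor:cost}
Under these assumptions on $f$ and the noise, let $p_0$ be an initial law and let $0<\varepsilon\le1/2$. With suitable $\kappa,\gamma,\eta$, which do not depend on $\varepsilon$, the interpolated process reaches total variation distance $\varepsilon$ from $\pi$ after an expected number of queries
\[
O_\alpha\Bigl(\frac{\sqrt d\,M^2}{m}\,\log\frac{1+\chi^2(p_0\,\|\,\pi)}{\varepsilon}\Bigr).
\]
\end{corollary}

\subsection{Continuous time with state-dependent noise}

If the law of the noise is known, one can keep the form \eqref{eq:fuld} and change only the friction. Symmetry is then unnecessary. Let the noise at $x$ have a positive semidefinite covariance $\Sigma(x)$ and a L\'evy measure $\nu(x,\rmd z)$. The generator is
\begin{align*}
\mathcal Lh={}&\nabla g\cdot\nabla_xh-(c+\nabla f)\cdot\nabla_vh+\tfrac12\operatorname{tr}(\Sigma\nabla_v^2h)\\
&+\int\Bigl[h(x,v+z)-h(x,v)-\frac{z\cdot\nabla_vh(x,v)}{1+\|z\|^2}\Bigr]\nu(x,\rmd z).
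\end{align*}

\begin{theorem}\label{thm:cont}
Let $\Sigma$ be continuous, and let $x\mapsto(1\wedge\|z\|^2)\nu(x,\rmd z)$ be a weakly continuous family of finite measures on $\R^d\setminus\{0\}$. Put
\begin{equation}\label{eq:c}
c(x,v)=\frac\beta2\Sigma(x)\nabla g(v)+\frac1{\psi(v)}\int j(v,z)\,\nu(x,\rmd z),\qquad
j(v,z)=z\Bigl[\int_0^1\psi(v-rz)\,\rmd r-\frac{\psi(v)}{1+\|z\|^2}\Bigr].
\end{equation}
\begin{enumerate}
\item[(i)] The measure $\pi$ solves the stationary Fokker-Planck equation: $\pi(\mathcal Lh)=0$ for all $h\in C_c^\infty(\R^{2d})$. For the noise in \eqref{eq:fuld}, formula \eqref{eq:c} reduces to \eqref{eq:riesz}.
\item[(ii)] If $\psi(v)\le C(1+\|v\|)^{-1-\delta}$ for some $C,\delta>0$, the martingale problem for $\mathcal L$ has a non-explosive stationary solution with marginal $\pi$. In particular, whenever this problem is well posed, $\pi$ is invariant for the associated Markov process.
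\end{enumerate}
\end{theorem}

For the noise in \eqref{eq:fuld}, the identity in (i) is what is verified in \citep{SZTG}. The theorem also covers stable coordinates with arbitrary continuous tail-indices $\alpha_i(x)\in(0,2)$ and scales $\sigma_i(x)>0$, with no growth condition in $x$. The bound in (ii) holds for the Gaussian and $\alpha$-stable kinetic energies. The integral in \eqref{eq:c} is a L\'evy score in the sense of \citep{HLZ}; what we add is its use in the kinetic setting and part (ii).

\subsection{The assumptions cannot be dropped}

Fix $g$ and $\beta$. A \emph{method} is a randomized rule that maps a state $(x,v)$ to the next one using almost surely finitely many queries, with no other access to $f$. Call it \emph{exact} for a given loss and noise if $\pi$ is the only invariant probability measure of the resulting chain, and a step started from $\pi$ uses finitely many queries in expectation. For $g=G_\alpha$ with $\alpha<2$ and constant $M$, Theorem~\ref{thm:main} gives a single method that is exact whenever Assumption~\ref{as:noise} holds.

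\begin{proposition}\label{prop:nec}
Let $M>0$ be a constant.
\begin{enumerate}
\item[(i)] No method is exact for all losses and noises with $\E Y_x=\nabla f(x)$, $\Pb(\|Y_x\|\le M)\ge3/4$ and $\E\exp\|Y_x-\nabla f(x)\|^2\le3$.
\item[(ii)] No method is exact for all losses with bounded gradient, even when $Y_x=\nabla f(x)$.
\item[(iii)] No procedure that uses a bounded number of samples has bounded output and is unbiased for all the laws in Theorem~\ref{thm:clip}.
\end{enumerate}
\end{proposition}

So exact retargeting is possible for symmetric noise without any moment, and impossible for general sub-Gaussian noise. By (ii), some prior bound such as $M$ is needed. By (iii), so is the random sample size in Theorem~\ref{thm:clip}.

\subsection{Connections to existing approaches}

A resemblance between FULD and gradient clipping was noted in \citep{SZTG}. In \eqref{eq:scheme} clipping is part of the algorithm, and the scalar $s$ supplies the friction that balances the remaining noise. Indeed, for constant $\eta$ and smooth $g$, expanding \eqref{eq:s} gives
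\[
v^{k+1}=w-\eta T-\tfrac12\beta\eta^2\,TT^\top\nabla g(w)+O(\eta^3).
\]
This matches the first term of \eqref{eq:c}, with $\Sigma$ replaced by the observed matrix $\eta TT^\top$.

The interpolated process is a velocity-jump process, and the balance between transport and jumps behind Theorem~\ref{thm:main} is the one used in \citep{BFR,MRZ}. Theorem~\ref{thm:clip} can also be combined with other samplers that accept bounded unbiased gradients. In particular, it extends the high-accuracy samplers of \citep{CCDR} to symmetric heavy-tailed noise with constant $M$. They have a better dependence on $d$ than Corollary~\ref{cor:cost}, but do not preserve the target exactly.

\section{A Worked Example}

Our results are theoretical and we report no experiments. As an illustration, take the double well $f(x)=x^4/4-x^2/2$ studied in \citep{SZTG}, with $\beta=1$. Let the noise at $x$ be symmetric stable, with unknown measurable index $\alpha(x)\in[\alpha_0,2]$, where $\alpha_0>0$, and unknown measurable scale at most $1+|x|$.

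For $\xi\sim\sas(1)$ with $\alpha\ge\alpha_0$, and $q=2\cdot8^{1/\alpha_0}$, the truncation inequality gives
\[
\Pb(|\xi|>q)\le\frac q2\int_{-2/q}^{2/q}(1-e^{-|\omega|^\alpha})\,\rmd\omega\le2(2/q)^{\alpha_0}=\frac14 .
\]
Hence Assumption~\ref{as:noise} holds with $M(x)=|x|^3+|x|+q(1+|x|)$. Choose $g(v)=\log(1+v^2)$ and $\eta(x)=1/(2B(x))$. Let $w=\rho v+(1-\rho)\zeta$, with $\zeta$ standard Cauchy and $0\le\rho<1$. The velocity update becomes
\[
\arctan v^{k+1}+\frac{\eta(x^k)\,T}{1+(v^{k+1})^2}=\arctan w .
\]
By Theorem~\ref{thm:main}, the weighted empirical distribution of the positions converges to the law with density proportional to $e^{-f}$. Its modes are exactly $\pm1$, whatever the function $\alpha(\cdot)$ is.

\section{Conclusion and Future Directions}

The Boltzmann-Gibbs measure can be preserved exactly under heavy-tailed gradient noise without a continuous-time limit and without a model for the noise. Symmetry and one quantile bound suffice.

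Several questions remain. The constant in Theorem~\ref{thm:clip} is large, and a practical method would need a much smaller one. Theorem~\ref{thm:rate} requires a uniform $M$, although Theorem~\ref{thm:main} does not. Finally, invariance holds without injected noise, but our convergence proofs use it. It would be useful to know when the gradient noise alone makes the recursion ergodic.

\newpage
\begin{center}\Large\bf Supplementary Document\end{center}

Assumption~\ref{as:noise} implies $\|\nabla f(x)\|\le M(x)\le B(x)$. Indeed, the events $\|Y_x\|\le M(x)$ and $\|2\nabla f(x)-Y_x\|\le M(x)$ both have probability at least $3/4$, so they intersect.

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\lambda=1/\eta$, which is bounded below by a positive constant. The noise enters only through \eqref{eq:T}, which is proved independently in the next section.

\emph{The velocity update.} Fix $x$ and $T\ne0$ with $\|T\|\le B(x)$. On a line $r\mapsto w_0-rT$, put
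\[
p(r)=\psi(w_0-rT),\qquad A(r)=\int_0^r\lambda(x,w_0-tT)\,p(t)\,\rmd t,\qquad F=A-p .
\]
Since $p'=\beta(T\cdot\nabla g)p$, Assumption~\ref{as:step} gives $|p'|\le A'/2$. Hence $F'\ge A'/2>0$.

The functions $A$ and $F$ have the same limit at each end of the line. If $A$ is unbounded at that end, so is $F$. If $A$ is bounded there, then $p$ is integrable there, so $\liminf p=0$ and the two monotone functions have the same limit.

For $w=w_0-rT$, the first equation in \eqref{eq:s} reads $F(r+s)=A(r)$. It therefore has a unique solution, which is positive because $F<A$. The map $r\mapsto r+s=F^{-1}(A(r))$ is a diffeomorphism of $\R$ that sends $A'(r)\rmd r$ to $F'(r)\rmd r$. By Fubini's theorem over parallel lines, the bijection $S_T:w\mapsto w-sT$ satisfies
\begin{equation}\label{eq:push}
(S_T)_\#(\lambda\psi)=(\lambda-\beta\,T\cdot\nabla g)\,\psi .
\end{equation}
For $T=0$ we have $s=\eta(x,w)$, the map $S_T$ is the identity, and \eqref{eq:push} still holds.

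The right side of \eqref{eq:push} is affine in $T$, and $R_x$ preserves $\lambda\psi$. By \eqref{eq:T}, the velocity update thus sends $\lambda\pi$ to the measure with positive density
\[
\pi'=(\lambda-\beta\nabla f\cdot\nabla g)\,\phi\psi=(\lambda\phi+\nabla g\cdot\nabla\phi)\,\psi .
\]

\emph{The position update.} Fix $(y,v)$, and put $b=\nabla g(v)$ and $\Lambda(t)=\int_0^t\lambda(y-rb,v)\,\rmd r$. The expected occupation measure of one straight segment, started from $\pi'$, has at $(y,v)$ the density
\begin{equation}\label{eq:occ}
\int_0^\infty e^{-\Lambda(t)}\pi'(y-tb,v)\,\rmd t
=-\psi(v)\int_0^\infty\frac{\rmd}{\rmd t}\bigl[e^{-\Lambda(t)}\phi(y-tb)\bigr]\rmd t=\phi(y)\psi(v).
\end{equation}
The boundary term at infinity vanishes, because $\beta|b\cdot\nabla f|\le\lambda/2$ gives $\phi(y-tb)\le\phi(y)e^{\Lambda(t)/2}$, and $\Lambda(t)\to\infty$. The segment ends at rate $\lambda$, so its endpoint has density $\lambda\pi$. This proves that $\tilde\pi$ is invariant.

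\emph{The interpolated process.} Start this process $Z_t$ from the law $\pi'/\pi(\lambda)$, and let $\tau$ be its first update time. By the above, the state $Z_\tau$ just after the update has the law of $Z_0$. The durations of the segments form a stationary sequence of positive variables, so their sum diverges and there is no explosion.

By \eqref{eq:occ}, $\pi(h)=\pi(\lambda)\,\E\int_0^\tau h(Z_r)\,\rmd r$ for bounded $h$. The Markov property then gives
\[
\frac{\pi(P_th)-\pi(h)}{\pi(\lambda)}=\E\int_0^\tau\bigl(h(Z_{r+t})-h(Z_r)\bigr)\rmd r
=\E\int_\tau^{\tau+t}h(Z_r)\,\rmd r-\E\int_0^th(Z_r)\,\rmd r=0 .
\]
This proves (i).

\emph{Convergence.} Call a measure \emph{full} if it has the same null sets as Lebesgue measure. The null sets of the image of a measure under a Markov kernel depend only on the null sets of that measure. So a kernel that sends one full measure to a full measure does so for every full measure.

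Fix any $(x^0,v^0)$. The law of $w$ is full, so by \eqref{eq:push} the law of $v^1$ is full. By the inverse function theorem and the assumptions on $g$, the law of $\nabla g(v^1)$ is absolutely continuous, with a density that is positive almost everywhere near $0$. Given $v^1$, the time $\tau$ has a positive density on $(0,\infty)$. Hence the law of $x^1=x^0+\tau\nabla g(v^1)$ is full.

Given $(x^1,v^1)$, the law of $v^2$ is again full, so the law of $(x^1,v^2)$ is full on $\R^{2d}$. The position update sends $\pi'$ to $\lambda\pi$, so the law of $(x^2,v^2)$ is full as well.

Doob's theorem \citep{KS} states that a chain with an invariant probability measure, and with mutually equivalent $n$-step transition laws for some $n$, converges to that measure in total variation from every state. We apply it with $n=2$. In particular $\tilde\pi$ is unique, hence ergodic. Birkhoff's theorem applied to $\eta h$ and $\eta$ gives \eqref{eq:avg} for $\tilde\pi$-almost every initial state. It extends to every initial state because the law of $(x^2,v^2)$ is absolutely continuous with respect to $\tilde\pi$.
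\end{proof}

\section{Proof of Theorem~\ref{thm:clip}}

Step 1 is the selection rule of Nemirovski and Yudin, as described in \citep{HS}. Representing the solution of a nonlinear equation by a branching process is an idea familiar from \citep{McK}, and power series are combined with linear Bernoulli factories in \citep{NP}.

\begin{proof}
As above, $\|\mu\|\le M$.

\emph{Step 1: making outliers rare.} Draw $33$ copies $Y_i$. Let $r_i$ be the smallest radius for which the closed ball around $Y_i$ contains at least $17$ of them. Select the first index minimizing $r_i$. Reflection through $\mu$ preserves all distances, so the selected vector is symmetric about $\mu$.

Suppose at least $17$ copies have norm at most $M$. Then $\min_ir_i\le2M$, and the selected ball contains one of these copies. So the selected vector has norm at most $3M$. By Hoeffding's inequality, the supposition fails with probability at most $e^{-33/8}<1/60$.

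Let $Z$ be the selected vector divided by $90M$. It is symmetric about $\theta_*=\mu/(90M)$. Call $Z$ an \emph{outlier} if $\|Z\|>1/30$. This event has probability $p\le1/60$.

\emph{Step 2: giving outliers a small weight.} Generate a pair $(X,\omega)$ by tossing a fair coin.
\begin{itemize}
\item On heads, let $X$ be a copy of $Z$. Put $\omega=0$ if it is an outlier and $\omega=2$ otherwise.
\item On tails, generate a Bernoulli$(30p)$ variable by Huber's procedure with $C=30$ and $\epsilon=1/2$. If it is $0$, put $(X,\omega)=(0,0)$. If it is $1$, draw fresh copies of $Z$ until an outlier appears, let $X$ be that outlier, and put $\omega=1/15$.
\end{itemize}
Since $\frac12\cdot30p\cdot\frac1{15}=p$, every bounded measurable $H$ satisfies
\begin{equation}\label{eq:weight}
\E[\omega H(X)]=\E H(Z).
\end{equation}
Huber's procedure uses at most $570$ copies of $Z$ in expectation. On tails, the search for an outlier is run with probability $30p$ and has mean length $1/p$; it is never run if $p=0$. So one pair costs at most $\frac12+\frac12(570+30)=300.5$ copies of $Z$ in expectation.

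\emph{Step 3: multi-affine maps of a ball.} Let $a=(1+\|X\|^2)^{-1}$ and $q_n=3\cdot4^{-n-1}$ for $n\ge0$, so that $\sum_nq_n=1$. Define random maps of vector arguments $t_0,t_1,t_1',\dots$ by
\[
F_0=\frac{\omega aX}{q_0},\qquad F_1=\frac{\omega(1-a)t_0}{q_1},\qquad
F_n=\frac{\omega a(X-t_0)}{q_n}\prod_{i=1}^{n-1}a\,\langle t_i,2X-t_i'\rangle\quad(n\ge2).
\]
The map $F_n$ has $k_n$ arguments, where $k_0=0$ and $k_n=2n-1$ for $n\ge1$. It is affine in each of them separately, and
\begin{equation}\label{eq:sub}
\sum_nq_nk_n=5/12 .
\end{equation}

Let $\mathbb B$ be the closed ball of radius $1/10$ around $0$. We claim that $F_n\in\mathbb B$ whenever all its arguments are in $\mathbb B$. This is trivial if $\omega=0$. If $\omega=2$, then $\|X\|\le1/30$, and for $n\ge2$,
\[
\|F_0\|\le\frac4{45},\qquad\|F_1\|\le\frac{32}{3\cdot9000},\qquad
\|F_n\|\le2\cdot\frac{16}3\cdot\frac2{15}\Bigl(4\cdot\frac1{10}\cdot\frac16\Bigr)^{n-1}\le\frac{64}{675}.
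\]
If $\omega=1/15$, we use $a\le1$ and $a\|X\|\le1/2$ to get
\[
\|F_0\|\le\frac2{45},\qquad\|F_1\|\le\frac{16}{450},\qquad
\|F_n\|\le\frac1{15}\cdot\frac{16}3\cdot\frac35\,(4\cdot0.11)^{n-1}\le0.094 .
\]
All six bounds are below $1/10$, which proves the claim.

\emph{Step 4: the fixed point.} For $\theta\in\mathbb B$ put $\Phi(\theta)=\sum_nq_n\E F_n(\theta,\dots,\theta)$. An affine map of $\mathbb B$ into itself is $1$-Lipschitz, as one sees by comparing its values at $t$ and $-t$. By \eqref{eq:sub}, $\Phi$ is therefore $5/12$-Lipschitz, and has at most one fixed point in $\mathbb B$.

Let $u=a\langle\theta,2X-\theta\rangle$. Then $|u|\le0.11$ and $a/(1-u)=(1+\|X-\theta\|^2)^{-1}$. Summing the geometric series and using \eqref{eq:weight},
\[
\Phi(\theta)=\E\Bigl[\omega\Bigl(\theta+a(X-\theta)\sum_{i\ge0}u^i\Bigr)\Bigr]=\theta+\E\frac{Z-\theta}{1+\|Z-\theta\|^2}.
\]
By symmetry, the last expectation vanishes at $\theta_*\in\mathbb B$. So $\theta_*$ is the fixed point.

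\emph{Step 5: the estimator.} Define $W$ recursively. Draw $N$ with law $(q_n)$, an independent pair $(X,\omega)$, and $k_N$ independent copies of $W$ from fresh samples. Return $F_N$ evaluated at these copies.

By \eqref{eq:sub}, the recursion tree is a subcritical Galton-Watson tree with mean size $12/7$. The recursion thus terminates almost surely, and $W\in\mathbb B$ by induction from the leaves. Independence and multi-affinity give $\E W=\Phi(\E W)$, so $\E W=\theta_*$.

Hence $T'=90MW$ satisfies $\E T'=\mu$ and $\|T'\|\le9M$. The tree is independent of the pairs attached to its nodes, so the expected number of copies of $Y$ is at most $\frac{12}7\cdot300.5\cdot33<17000$.

Finally, let $\bar Y=Y\min\{1,M/\|Y\|\}$ for a fresh copy $Y$. With probability $1-\kappa$ return $T=\bar Y$. Otherwise compute $T'$ and return $T=\bar Y+(T'-\bar Y)/\kappa$. Then $\E T=\mu$ and $\|T\|\le10M/\kappa$, and the expected cost is as stated.
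\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

We follow the modified $L^2$ method of \citep{DMS}, with the unshifted corrector of \citep{FLL}.

\begin{proof}
In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, with the Euclidean or Frobenius norm $|\cdot|$ inside the integral. Constants $C$ depend only on $\alpha$. Let $\Pi$ be integration in $v$ against $\psi$. Under $\psi$, the coordinates of $\nabla g$ are independent, bounded and centered, with a common variance $I=I(\alpha)>0$.

Integration by parts gives $1=\int(x_1-\E_\phi x_1)\,\partial_1f\,\phi\le B/\sqrt m$. Thus $\sqrt m\le B$.

\emph{Step 1: the friction step.} Let $R$ be the kernel \eqref{eq:ou} and $R^*$ its adjoint in $L^2(\psi)$. We claim that
\begin{equation}\label{eq:R}
R^*\nabla g=\rho\nabla g,\qquad \Var_\psi(R^*H)\le\rho^\alpha\Var_\psi(H)\quad\text{for }H\in L^2(\psi).
\end{equation}
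For $v\sim\psi$ and $k\in C_c^\infty$, two integrations by parts give $\E[\nabla g(v)k(w)]=\rho\,\E\nabla k(w)=\rho\,\E[\nabla g(w)k(w)]$. This is the first claim.

The second is the maximal correlation bound of \citep{DKS}, and we recall the argument. It suffices to prove it for $R$. The pair $(\rho v,w)$ has the law of $(\xi_{\rho^\alpha},\xi_1)$, where $\xi$ is the L\'evy process with $\xi_1\sim\psi$. Split $\xi_1$ into $n$ independent, identically distributed increments. Since $\binom li/\binom ni\le l/n$ for $i\ge1$, the Hoeffding decomposition shows that the conditional expectation of $H(\xi_1)$ given the first $l$ increments has variance at most $(l/n)\Var_\psi H$. For $l/n\ge\rho^\alpha$ this variance bounds $\Var_\psi(RH)$. Now let $l/n\downarrow\rho^\alpha$.

\emph{Step 2: the generator.} Let $Ku(x,v)=\E u(x,S_Tw)$. By \eqref{eq:push}, $\pi K\le\frac32\pi$, so $K$ is bounded on $L^2(\pi)$. Since $\nabla f$ and $\nabla g$ are bounded, the flow $(x,v)\mapsto(x+t\nabla g(v),v)$ defines a strongly continuous group on $L^2(\pi)$. It preserves $C_c^\infty$, which is therefore a core for its generator. By bounded perturbation, $P_t$ has the generator
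\[
L=\nabla g\cdot\nabla_x+\eta^{-1}(K-1),
\]
with the same core. Integration by parts, \eqref{eq:T} and \eqref{eq:push} show that every $a\in L^2(\pi)$ with $\nabla_xa\in L^2(\pi)$ belongs to $D(L^*)$, with
\begin{equation}\label{eq:adj}
L^*a=-\nabla g\cdot\nabla_xa+\eta^{-1}\E_T\Bigl[(1-\eta T\cdot\nabla g)\bigl((R^*a)\circ S_T^{-1}-a\bigr)\Bigr].
\end{equation}
Along the line in \eqref{eq:s}, $|(\log\psi)'|\le1/(2\eta)$. That equation therefore gives $2(1-e^{-s/(2\eta)})\le1$. Hence $s\le2\eta$, and
\begin{equation}\label{eq:disp}
|S_T^{-1}v-v|\le2\eta B .
\end{equation}

Write $u_0=\Pi u$ and $u_1=u-u_0$. Let $u\in C_c^\infty$ and $(x,v)\sim\pi$. The identity $\pi(L(u^2))=0$ gives
\[
-\langle Lu,u\rangle=\frac1{2\eta}\E\bigl(u(x,S_Tw)-u(x,v)\bigr)^2\ge\frac1{2\eta}\E\Var\bigl(u(x,v)\mid x,w\bigr).
\]
The inequality holds because $S_Tw$ and $v$ are independent given $(x,w)$. By \eqref{eq:R} and $1-\rho^\alpha\ge\alpha\gamma\eta/2$, we obtain
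\begin{equation}\label{eq:diss}
-\langle Lu,u\rangle\ge\frac{\alpha\gamma}4\|u_1\|^2 .
\end{equation}
This extends to $D(L)$ by the core property.

\emph{Step 3: the corrector.} Let $\pi(u)=0$ and $\Delta_f=\Delta-\nabla f\cdot\nabla$. By the Poincar\'e inequality, $-\Delta_fh=u_0$ has a unique centered weak solution $h\in H^1(\phi)$, and $\|\nabla h\|\le\|u_0\|/\sqrt m$. Put $Qu=\nabla g\cdot\nabla h$. Then $\Pi Qu=0$ and $\|Qu\|=\sqrt I\,\|\nabla h\|$, so
\begin{equation}\label{eq:Q}
|\langle u,Qu\rangle|\le\sqrt{I/m}\,\|u_0\|\|u_1\|\le\tfrac12\sqrt{I/m}\,\|u\|^2 .
\end{equation}

For $k\in C_c^\infty(\R^d)$, two integrations by parts give
\[
\|\nabla^2k\|^2=\langle\Delta k,\Delta_fk\rangle+\int\nabla^2k(\nabla f,\nabla k)\,\phi
\le\|\Delta_fk\|\bigl(\|\Delta_fk\|+B\|\nabla k\|\bigr)+B\|\nabla k\|\|\nabla^2k\| .
\]
Solving this quadratic inequality yields $\|\nabla^2k\|\le\|\Delta_fk\|+B\|\nabla k\|$. By mollification, the bound holds for compactly supported $k\in H^2$. Now $h\in H^2_{\rm loc}$, because $\Delta h\in L^2_{\rm loc}$. Apply the bound to $\chi(\cdot/n)h$ for a smooth cutoff $\chi$, and let $n\to\infty$. Since $\nabla f$ is bounded, the cutoff errors vanish, and
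\begin{equation}\label{eq:hess}
\|\nabla^2h\|\le\|u_0\|+B\|\nabla h\|\le2B\|u_0\|/\sqrt m .
\end{equation}
In particular, $Qu\in D(L^*)$.

\emph{Step 4: the derivative of the corrector.} Let $u\in D(L)$ be centered. For $k\in C_c^\infty(\R^d)$ depending only on $x$, we have $Lk=\nabla g\cdot\nabla k$. So $\langle k,L^*Qu\rangle=I\langle\nabla k,\nabla h\rangle=I\langle k,u_0\rangle$, that is, $\Pi L^*Qu=Iu_0$.

To bound the rest of $L^*Qu$, take $a=Qu$ in \eqref{eq:adj}. The first term is $-\nabla g^\top\nabla^2h\,\nabla g$. By independence of the coordinates, its variance in $v$ is
\[
\Var(g_\alpha'^{\,2})\sum_i(\partial_{ii}h)^2+2I^2\sum_{i\ne l}(\partial_{il}h)^2\le C|\nabla^2h|^2 .
\]
By \eqref{eq:R}, $R^*a=\rho a$. By \eqref{eq:disp}, the second term is then bounded pointwise by $\frac32\bigl(\gamma|Qu|+2B\sup|g_\alpha''|\,|\nabla h|\bigr)$. With \eqref{eq:hess} we get $\|(1-\Pi)L^*Qu\|\le D\|u_0\|$, where $D=C(\gamma+B)/\sqrt m$. Therefore
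\[
\langle Lu,Qu\rangle\ge I\|u_0\|^2-D\|u_0\|\|u_1\|.
\]

Next, write $QLu=\nabla g\cdot\nabla\tilde h$, where $-\Delta_f\tilde h=\Pi Lu$. By \eqref{eq:adj}, $L^*\tilde h=-QLu$. Hence
\[
\|QLu\|^2=I\|\nabla\tilde h\|^2=I\langle Lu,\tilde h\rangle=-I\langle u_1,QLu\rangle,
\]
so $\|QLu\|\le I\|u_1\|$ and $\langle u,QLu\rangle\ge-I\|u_1\|^2$. Adding the two estimates and using Young's inequality,
\begin{equation}\label{eq:cross}
\langle Lu,Qu\rangle+\langle u,QLu\rangle\ge\frac I2\|u_0\|^2-\Bigl(\frac{D^2}{2I}+I\Bigr)\|u_1\|^2 .
\end{equation}

\emph{Step 5: conclusion.} Let $\mathcal H(u)=\frac12\|u\|^2-\epsilon\langle u,Qu\rangle$, with $\epsilon=c'\,m\gamma/(\gamma+B)^2$. Since $\sqrt m\le B$, we can choose $c'=c'(\alpha)>0$ so that
\[
\epsilon\sqrt{I/m}\le\frac12,\qquad \epsilon\Bigl(\frac{D^2}{2I}+\frac{3I}2\Bigr)\le\frac{\alpha\gamma}4 .
\]
By \eqref{eq:Q}, $\frac14\|u\|^2\le\mathcal H(u)\le\frac34\|u\|^2$. By \eqref{eq:diss} and \eqref{eq:cross},
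\[
\frac{\rmd}{\rmd t}\mathcal H(P_tu)\le-\frac{\epsilon I}2\|P_tu\|^2\le-\frac{2\epsilon I}3\mathcal H(P_tu).
\]
Gr\"onwall's lemma and the density of $D(L)$ give the theorem, with $c_\alpha=c'I/3$.
\end{proof}

\section{Proof of Corollary~\ref{cor:cost}}

\begin{proof}
Take $\kappa=1$, $\gamma=B=10M$ and $\eta^{-1}=B\max\{1,2\sqrt d\sup|g_\alpha'|\}$. Then Assumption~\ref{as:step} holds and $\gamma\eta\le1$. By Theorem~\ref{thm:rate} and duality,
\[
\|p_0P_t-\pi\|_{\rm TV}\le\sqrt{\chi^2(p_0\,\|\,\pi)}\;e^{-c_\alpha mt/(4B)}.
\]
The mean number of updates up to time $t$ is $t/\eta$. Given the past, each update uses at most $17001$ queries in expectation. Choosing $t$ so that the right side is at most $\varepsilon$ gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}

\begin{proof}
(i) For $r\ge1$ we have
\begin{equation}\label{eq:j}
\int_{\|v\|\le r}\|j(v,z)\|\,\rmd v\le C\min\{\|z\|^2,\|z\|,r\}.
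\end{equation}
For $\|z\|\le1$ this follows from $\nabla\psi\in L^1$. For $\|z\|>1$, the second term of $j$ contributes at most $1/2$. The first contributes the $\psi$-average over $v$ of the length of the part of the segment $[v,v+z]$ inside the ball, which is at most $\min\{\|z\|,2r\}$. Thus $c$ is defined almost everywhere, $c\psi$ is locally integrable, and Fubini's theorem applies below.

Let $h\in C_c^\infty$. The terms $\nabla g\cdot\nabla_xh-\nabla f\cdot\nabla_vh$ have $\pi$-integral zero, by integration by parts. For fixed $x$, the diffusion term has $\psi$-integral $\frac\beta2\int\Sigma\nabla g\cdot\nabla_vh\,\psi$. Writing the increment of $h$ as a line integral and translating $v$ gives
\[
\int\Bigl[h(x,v+z)-h(x,v)-\frac{z\cdot\nabla_vh}{1+\|z\|^2}\Bigr]\psi(v)\,\rmd v=\int j(v,z)\cdot\nabla_vh(x,v)\,\rmd v .
\]
After integration against $\nu$, these two terms cancel the friction term. So $\pi(\mathcal Lh)=0$.

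For \eqref{eq:fuld} with $\alpha=2$, we have $\nu=0$ and $\Sigma=(2\gamma/\beta)\,\mathrm{Id}$. Then $c=\gamma\nabla g$, as in \eqref{eq:riesz}. For $\alpha<2$, we have $\Sigma=0$, and $\nu$ puts on each axis the symmetric measure $(\gamma/\beta)\nu_\alpha$, where $\int(1-\cos\omega z)\nu_\alpha(\rmd z)=|\omega|^\alpha$. Truncate $\nu_\alpha$ symmetrically and pass to the limit in distributions, which is allowed because $|\omega|^{\alpha-1}$ is locally integrable. The Fourier transform of $\psi c_i$ in $v_i$ is then
\[
\frac\gamma\beta\,\frac{|\omega|^\alpha}{\mathrm i\omega}\,\hat\psi=\gamma|\omega|^{\alpha-2}\,\widehat{\psi\,\partial_{v_i}g},
\]
which is \eqref{eq:riesz}.

(ii) The bound on $\psi$ makes its integrals along lines uniformly bounded. Hence $\|j(v,z)\|\le C(1\wedge\|z\|^2)$, locally uniformly in $v$. By the weak continuity assumption, $c$ is continuous, and so is $\mathcal Lh$ for $h\in C_c^\infty$. The function $\mathcal Lh$ vanishes for $x$ outside a compact set. It tends to zero as $\|v\|\to\infty$, uniformly in $x$, because a weakly continuous family indexed by a compact set is tight.

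So $\mathcal L$ maps the dense algebra $C_c^\infty$ into $C_0(\R^{2d})$ and satisfies the positive maximum principle. For such an operator, Echeverr\'ia's theorem \citep[Theorem~4.9.17]{EK} states that the identity in (i) yields a stationary solution $Z$ of the martingale problem with marginal $\pi$. It has a c\`adl\`ag modification in the one-point compactification \citep[Corollary~4.3.7]{EK}. It remains to exclude explosion.

Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. Put $h(x,v)=\chi(x/n)\chi(v/r)$. The process $1-h(Z_t)+\int_0^t|\mathcal Lh|(Z_s)\,\rmd s$ is a nonnegative submartingale. By Doob's maximal inequality,
\begin{equation}\label{eq:exit}
\Pb\bigl(Z\text{ leaves }\operatorname{supp}h\text{ during }[0,t]\bigr)\le\pi(1-h)+t\,\pi(|\mathcal Lh|).
\end{equation}

Fix $n$ and let $r\to\infty$. The force and diffusion terms of $\mathcal Lh$ tend to zero uniformly. The jump integrand is bounded by $C(1\wedge\|z\|^2)$ and tends to zero pointwise. By \eqref{eq:j}, the same is true of $r^{-1}\int_{\|v\|\le2r}\|j(v,z)\|\,\rmd v$, which controls the friction term. By dominated convergence only the transport term remains:
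\[
\limsup_{r\to\infty}\pi(|\mathcal Lh|)\le\frac Cn\int\|\nabla g\|\,\psi .
\]
Letting $n\to\infty$ makes the right side of \eqref{eq:exit} arbitrarily small. So $Z$ is almost surely bounded on bounded time intervals.
\end{proof}

\section{Proof of Proposition~\ref{prop:nec}}

\begin{proof}
Let $f_0(x)=M\sqrt{1+\|x\|^2}$, with Boltzmann-Gibbs measure $\pi_0$. In (i) and (ii), suppose that an exact method exists, and let $P_0$ be its kernel when $Y_x=\nabla f_0(x)$. We show that $P_0$ has a second invariant probability measure, which is a contradiction.

(i) We hide a change of $f$ in a rare event, in the spirit of the lower bound in \citep{CCDR}. Let $h(x)=\sin x_1$, $0<p\le1/4$ and $A_p=\sqrt{\log(1/p)}$. Put
\[
f_p=f_0+pA_ph,\qquad Y_x=\nabla f_0(x)+\xi A_p\nabla h(x),\qquad\xi\sim\mathrm{Bernoulli}(p).
\]
These queries are unbiased for $\nabla f_p$ and satisfy the quantile bound. Also $\E\exp\|Y_x-\nabla f_p(x)\|^2\le1+e^{p^2A_p^2}\le3$. Let $\pi_p$ and $P_p$ be the corresponding measure and kernel, so that $\pi_pP_p=\pi_p$.

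A step of $P_0$ with $N$ queries can be coupled to agree with a step of $P_p$, except with probability at most $pN$. Since $\pi_p\le C\pi_0$ and $N$ has finite mean under $\pi_0$,
\[
(\pi_p-\pi_0)(P_0-1)=\pi_p(P_0-P_p)=O(p)\quad\text{in total variation}.
\]
Divide by $pA_p$ and let $p\to0$. The right side tends to zero, and $(\pi_p-\pi_0)/(pA_p)\to-\beta(h-\pi_0(h))\pi_0$ in total variation. So $P_0$ preserves the probability measure $\bigl(1+\frac12(h-\pi_0(h))\bigr)\pi_0\ne\pi_0$.

(ii) A step of $P_0$ started from $\pi_0$ makes finitely many queries. So for all but countably many $a\in\R$, it almost surely makes none on the hyperplane $x_1=a$. Fix such an $a$. Let $H$ be smooth, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$, and put $f_p=f_0+H((x_1-a)/p)$.

The gradient of $f_p$ is bounded, and equals $\nabla f_0$ outside the slab $|x_1-a|\le p$. As $p\to0$, the probability that the step queries this slab tends to zero. Again $\pi_p\le C\pi_0$, so $\pi_pP_0-\pi_p=\pi_p(P_0-P_p)\to0$. But $\pi_p$ converges in total variation to the probability measure proportional to $e^{-\beta\mathbf 1\{x_1>a\}}\pi_0$. This measure is therefore invariant for $P_0$.

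(iii) Suppose that a procedure uses at most $n$ samples. For $\|\mu\|\le M$, apply it to the law $(1-t)\delta_\mu+t\,\mathcal N(\mu,\sigma^2\mathrm{Id})$. Its expected output is a polynomial in $t$. This polynomial equals $\mu$ for $t\le1/4$, hence also for $t=1$. Now take two distinct centers and let $\sigma\to\infty$. The total variation distance between the two laws of $n$ Gaussian samples tends to zero. The output is bounded, so the difference of its two expectations tends to zero as well, a contradiction.
\end{proof}

\end{document}
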